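\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact GMRES thresholds for a Helmholtz model problem with an absorbing
layer and a complex stretched grid preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the convergence of preconditioned GMRES depends on the
constant wave number $k$, for a point source at the center of $[-1,1]^d$,
$d\le3$, surrounded by a complex scaled layer. The preconditioner stretches the
whole domain by a fixed complex factor $\beta$ and is inverted exactly. We
assume that $|1-\beta|^2/\Im\beta$ is positive and small, and that the tolerance
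is a sufficiently high power of $1/k$. For the continuous problem we find the
exact exponential order of the residual in terms of a weighted Green function.
Although the eigenvalues lie on an arc that is independent of $k$ and avoids
the origin, GMRES takes $(t_*+o(1))k$ steps. For $\beta=e^{\ii\theta}$ we have
$t_*=\sqrt d\,\sin(\theta/2)(1+O(\theta^6))$. The finite difference problem has
the same count if the grid distance $h$ is below $e^{-C'k}$. For $d=2,3$, with
$h$ below a sufficiently high power of $1/k$ but $\log(1/h)=o(k)$, the pitchfork
in the spectrum changes the constant to exactly $\sqrt d\,\tan(\theta/2)$. For
other admissible $\beta$ the ratio of the two constants can be arbitrarily
large.
\end{abstract}

\section{Introduction}
Time-harmonic waves in acoustics, electromagnetics and quantum scattering are
described by the Helmholtz equation
\begin{equation}
 Hu\equiv(-\triangle-k^2)u=f .
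\end{equation}
In a computation the outgoing waves are usually removed by a perfectly matched
layer \cite{B94} or by exterior complex scaling (ECS) \cite{S79}. The resulting
system is indefinite and non-normal. A common preconditioner is the complex
shifted Laplacian \cite{EVO04}, in which $k$ is multiplied by a complex number
$\beta$. Up to a scalar this is the original operator on a grid that has been
stretched by $\beta$ \cite{RVZ10}.

The eigenvalues of the preconditioned operator were located in \cite{GEV07}.
Gander, Graham and Spence \cite{GGS15} proved that GMRES needs a bounded number
of steps if the shift is a small multiple of $k$. Standard multigrid, however,
asks for a shift of order $k^2$ \cite{CG17}, which means a fixed $\beta$. For
such shifts the convergence has been studied with pseudospectra \cite{H15} and
with Faber polynomials \cite{GSN21}. Upper bounds for GMRES on problems with
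trapping are given in \cite{MGSS21}. To our knowledge the literature does not
contain the leading constant of the iteration count for a fixed $\beta$.

Our starting point is the paper of Reps and Vanroose \cite{RV12}. For a
continuous model with an absorbing layer they find eigenvalues on a curve that
does not depend on $k$, and from this they expect a convergence rate that does
not depend on $k$ either. They observe that the discrete problem behaves
differently, and relate this to a pitchfork in the spectrum of the discrete
Laplacian. Its branch point corresponds to wave numbers of order $\log(1/h)$.
Since eigenvalues alone do not determine the behavior of GMRES \cite{GPS96}, two
questions are left. How does GMRES converge for the continuous problem? And does
the pitchfork really slow it down?

We answer both for a centered point source, a constant wave number, and an
exactly inverted preconditioner that stretches the whole domain. The answers
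involve the numbers
\begin{equation}\label{eq:t0t1}
 t_0=\frac{\ell\,|1-\beta|}{2},\qquad
 t_1=\frac{\ell\,|1-\beta|^2}{2\Im\beta},
\end{equation}
where $\ell$ is the distance from the source to the farthest physical point.
Suppose that $t_1$ is small. Then the continuous residual stays above a power of
$1/k$ for $t_*k$ steps, with $t_*$ very close to $t_0$. After that it is
exponentially small in $k$, and we determine the exponent. In two and three
dimensions the pitchfork removes this exponential phase whenever $kh\to0$ and
$\log(1/h)=o(k)$. If moreover $h$ is below a sufficiently high power of $1/k$,
the threshold moves to exactly $t_1k$. The continuous behavior is recovered once
$\log(1/h)$ exceeds a suitable multiple of $k$. So the branch point of
\cite{RV12} gives the right scale, but the number of iterations grows linearly
in $k$ on both sides of it.

The proofs use the fact that the Krylov space consists of weighted polynomials
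in the complex distance to the source. Letting the number of steps grow with the
problem size and then applying potential theory is an idea of Beckermann and
Kuijlaars \cite{BK01}, who treat Hermitian matrices. Approximation by
$e^{-nz}P_n(z)$ in the complex plane, by means of Hermite's formula, was studied
by Pritsker and Varga \cite{PV97}.

Section~\ref{sec:model} describes the model problem, and
Section~\ref{sec:poly} reduces it to a scalar approximation problem. The
continuous problem is solved in Section~\ref{sec:cont} and the discrete problem
in Section~\ref{sec:disc}.

\section{Model problem}\label{sec:model}
\subsection{The Helmholtz problem with an absorbing layer}
Let $d\in\{1,2,3\}$ and $\ell=\sqrt d$. Fix a rational $R>1$ and
$\gamma=e^{\ii\theta_\gamma}$ with $0<\theta_\gamma<\pi/4$. Let $z$ be the odd
function on $\R$ with
\[
 z(x)=\begin{cases}x,&0\le x\le1,\\ 1+\gamma(x-1),&x>1,\end{cases}
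\]
and put $q=z'$ and $R_z=z(R)$. In one dimension $L=-(q^{-1}\,d/dx)^2$ on
$(-R,R)$, with Dirichlet conditions. On $\Omega=(-R,R)^d$ we let $L$ be the
Kronecker sum of these operators, so that $e^{-\tau L}$ is the tensor product of
the one-dimensional semigroups. The model problem is
\[
 Hu\equiv(L-k^2)u=\delta ,
\]
where $\delta$ is the unit point source at the origin.

The matrix $L_h$ is built in the same way from the Shortley--Weller scheme
\[
 (L_hv)_j=-\frac{2}{h_{j-1}+h_j}
 \left(\frac{v_{j+1}-v_j}{h_j}-\frac{v_j-v_{j-1}}{h_{j-1}}\right),
 \qquad h_j=z(jh+h)-z(jh),
\]
where $1/h$ and $R/h$ are integers. The source $\delta_h$ equals $h^{-d}$ at the
origin and zero elsewhere. We identify grid functions with their multilinear
interpolants and write $\|\cdot\|$ for the $L^2$ norm. On grid functions it is
equivalent, uniformly in $h$, to $h^{d/2}$ times the Euclidean norm. The
unstretched negative Laplacians on $\R^d$ and $h\Z^d$ are called $L^0$ and
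$L_h^0$.

All estimates are for large $k$. In a factor $k^{\pm C}$ the exponent is an
absolute constant. Other positive constants $c,C$ may depend on the fixed
parameters, but not on $k$ or $h$. Constants with a subscript depend only on
$d$, $\gamma$ and $R$.

\begin{prop}\label{prop:res}
Let $G(\lambda)=(L-\lambda)^{-1}\delta$ and
$G_h(\lambda)=(L_h-\lambda)^{-1}\delta_h$. In the sector
$\mathcal U=\{k^{-2}\le\arg\lambda\le\pi\}$ we have
\begin{gather*}
 \|(L-\lambda)^{-1}\|+\|(L_h-\lambda)^{-1}\|\le k^C|\lambda|^{-1},\qquad
 \|G\|+\|G_h\|\le k^C|\lambda|^{d/4-1},\\
 \|G_h-G\|\le k^C|\lambda|^{d/4-1}(h^2|\lambda|)^{1/8}.
\end{gather*}
For $L^0$ and $L^0_h$ the same holds in $\mathcal U$ and in its complex
conjugate.
\end{prop}
\begin{proof}
First let $d=1$, and let $\lambda$ make an angle of at least $k^{-2}/4$ with the
sector $-2\theta_\gamma\le\arg\lambda\le0$. The numbers $\int q^{-1}|v'|^2$ and
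$\int q|v|^2$ have arguments in $[-\theta_\gamma,0]$ and $[0,\theta_\gamma]$.
Hence
\[
 \Bigl|\int q^{-1}|v'|^2-\lambda\int q|v|^2\Bigr|
 \ge ck^{-2}\bigl(\|v'\|^2+|\lambda|\,\|v\|^2\bigr)=:ck^{-2}\|v\|_\lambda^2 .
\]
The scheme is the piecewise linear finite element method for this form, with the
trapezoidal rule in the second integral, so it obeys the same inequality. As
$|v(0)|\le C|\lambda|^{-1/4}\|v\|_\lambda$, the first two estimates follow. For
$h^2|\lambda|\ge1$ they imply the third. Otherwise we use that
$|G''|=|\lambda G|$ on each cell, and that the quadrature error is at most
$Ch^2|\lambda|\,\|v'\|\,\|\tilde v'\|$ for trial and test functions
$v,\tilde v$. Strang's first lemma \cite[Theorem 4.1.1]{C78} then gives
$\|G_h-G\|_\lambda\le k^Ch|\lambda|^{1/2}\|G\|_\lambda$, which suffices.

Take $\arg\tau=(\pi-k^{-2})/2$. Cauchy's integral for the one-dimensional
semigroups now gives $\|e^{-\tau L}\|\le k^C$ and
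$\|e^{-\tau L}\delta\|\le k^C|\tau|^{-1/4}$, the same bounds for $L_h$, and
\[
 \|e^{-\tau L_h}\delta_h-e^{-\tau L}\delta\|\le k^C|\tau|^{-1/4}(h^2/|\tau|)^{1/8}.
\]
For $d>1$ we form tensor products and integrate them against $e^{\tau\lambda}$
along this ray. The integrals converge because $d/4+1/8<1$ and
$\Re(\tau\lambda)\le-ck^{-2}|\tau\lambda|$ for $\lambda\in\mathcal U$. The proof
also applies to $L^0$ and $L_h^0$, which commute with complex conjugation.
\end{proof}

\subsection{The preconditioned iteration}
Fix $\beta$ with $0<\arg\beta<\pi/2$. Replacing $z$ by $\beta z$ gives the
preconditioner
\[
 M=\beta^{-2}L-k^2 .
\]
In \cite{RV12} only the interior is stretched. We stretch the layer as well, so
that $M$ is a multiple of the complex shifted Laplacian. The eigenvalues of $L$
lie on the ray $R_z^{-2}\R_+$. Those of $M^{-1}H$ therefore lie on the arc
\[
 \bigl\{(y-R_z^2)/(\beta^{-2}y-R_z^2):\ 0\le y\le\infty\bigr\},
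\]
which is independent of $k$ and does not contain the origin.

We apply GMRES to $M^{-1}Hu=M^{-1}\delta$ with initial guess zero. Let
$\mathcal R_n$ be the space of rational functions
\[
 p(s)=\frac{P(s^2)}{(s^2-\beta^2)^{n+1}},\qquad\deg P\le n .
\]
We write $p[L]$ for the result of substituting $s^2=L/k^2$, and $\|p\|_\infty$
for the maximum of $|p|$ on $\R$. The operator $M^{-1}H$ corresponds to
$\beta^2(s^2-1)/(s^2-\beta^2)$. So the relative residual after $n$ steps is
\begin{equation}\label{eq:rho}
 \rho_n=\min_{p\in\mathcal R_n,\ p(1)=1}\frac{\|p[L]\delta\|}{\|p_0[L]\delta\|},
 \qquad p_0(s)=\frac{1-\beta^2}{s^2-\beta^2}.
\end{equation}
The relative residual $\rho_{n,h}$ of Euclidean GMRES for the discrete problem
is given, up to constant factors, by the same formula with $L_h$ and $\delta_h$.
For a tolerance $k^{-A}$ the iteration counts are
\[
 N=\min\{n:\rho_n\le k^{-A}\},\qquad N_h=\min\{n:\rho_{n,h}\le k^{-A}\}.
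\]

We consider $n\le Tk$ under one of the following assumptions.
\begin{itemize}
\item[(S)] \emph{Small stretching.} The layer is arbitrary, $T=b$ and
$t_1\le b/2$, where $b>0$ is sufficiently small in terms of $d$, $\gamma$ and
$R$.
\item[(T)] \emph{Thick layer.} The numbers $\beta$ and $T$ are arbitrary, and
$R$ is sufficiently large in terms of $d$, $\gamma$, $\beta$ and $T$.
\end{itemize}
Assumption (S) says that $\beta$ lies in a small disc that touches the real axis
at $1$. It covers all small rotations $e^{\ii\theta}$, and it implies
$|1-\beta|\le b$ because $t_0\le t_1$.

\section{The residual as a weighted polynomial}\label{sec:poly}
Let $\mathcal P_n$ be the space of functions $e^{\ii k\beta w}Q(w)$, where $Q$
is a polynomial of degree at most $n$. By the residue theorem the formulas
\begin{equation}\label{eq:profile}
 g(w)=\frac k{2\pi}\int_\R p(s)e^{\ii ksw}\,ds\quad(w\ge0),\qquad
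 p(s)=2\int_0^\infty g(w)\cos(ksw)\,dw
\end{equation}
define a bijection between $\mathcal R_n$ and $\mathcal P_n$. We call $g$ the
\emph{profile} of $p$. In free space $p[L^0]\delta=K_d(|x|)$, with the classical
relations between radial kernels
\begin{gather}
 K_1=g,\qquad K_3(w)=-\frac{g'(w)}{2\pi w},\notag\\
 K_2(w)=\int_w^\infty K_3(v)\frac{d(v^2)}{\sqrt{v^2-w^2}},\qquad
 g(w)=\int_w^\infty K_2(v)\frac{d(v^2)}{\sqrt{v^2-w^2}}.\label{eq:abel}
\end{gather}
These relations continue analytically to $0\le\arg w\le\theta_\gamma$. On the
complex domain the method of images gives
\begin{equation}\label{eq:images}
 p[L]\delta(x)=\sum_{m\in\Z^d}(-1)^{m_1+\dots+m_d}K_d(w_m(x)),\qquad
 w_m(x)^2=\sum_{i=1}^d\bigl(z(x_i)-2m_iR_z\bigr)^2 .
\end{equation}
Indeed, for $\tau>0$ the one-dimensional heat kernel is the alternating sum of
the Gaussians $(4\pi\tau)^{-1/2}e^{-(z-2mR_z)^2/4\tau}$. Products and a Laplace
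transform give the formula for $G(\lambda)$ with $\lambda<0$. We then continue
it in $\lambda$ and differentiate at $\lambda=k^2\beta^2$.

The set of complex distances to the source is
\[
 \Sigma=\{w_0(x):x\in\R^d\}.
\]
It is closed, path connected and independent of $R$. For $d=1$ it is the ECS
contour $z([0,\infty))$. We write $\|g\|_E$ for the supremum of $|g|$ on a set
$E$.

\begin{prop}\label{prop:geom}
The real points of $\Sigma$ form the interval $[0,\ell]$. There is $c_0>0$ such
that the other points satisfy
\begin{equation}\label{eq:geom}
 |w|\ge1,\qquad0<\arg w\le\theta_\gamma,\qquad\Im w\ge c_0(|w|-\ell).
\end{equation}
The points $w_0(x)$ with $x\notin\Omega$, and $w_m(x)$ with $x\in\Omega$ and
$m\ne0$, lie in
\[
 \mathcal F=\{w:\ |w|\ge|R_z|,\ 0<\arg w\le\theta_\gamma,\ \Im w\ge c_0|w|\}.
\]
Under {\rm(S)} or {\rm(T)}, every $g\in\mathcal P_n$ with $n\le Tk$ satisfies
\begin{equation}\label{eq:far}
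 |g(w)|\le e^{-ck|w|}\|g\|_{[0,\ell]},\qquad w\in\mathcal F .
\end{equation}
\end{prop}
\begin{proof}
In all these cases $w^2=\sum Z_i^2$, where $Z_i=a_i+\gamma e_i$, $e_i\ge0$ and
$0\le a_i\le1+2e_i/(R-1)$. Moreover $a_i\ge1$ if $e_i>0$. Put $e=\max e_i$. If
$e=0$ then $w\in[0,\ell]$. Otherwise, since all $Z_i^2$ have arguments in
$[0,2\theta_\gamma]\subset[0,\pi/2)$,
\[
 \max|Z_i|\le|w|\le\ell+Ce,\qquad\Im(w^2)\ge c(1+e)e ,
\]
and so $\Im w\ge ce$, with constants that do not involve $\beta$. This gives
\eqref{eq:geom}. It also gives the statement about $\mathcal F$, because there
$e\ge R-1$.

Write $g=e^{\ii k\beta w}Q$. Bernstein's inequality for an interval gives
$|Q(w)|\le(7|w|)^n\|Q\|_{[0,\ell]}$ for $|w|\ge1$. Hence
\[
 k^{-1}\log\bigl(|g(w)|/\|g\|_{[0,\ell]}\bigr)
 \le\ell\Im\beta+T\log(7|w|)-\Im(\beta w).
\]
Under (S) we have $\Im(\beta w)\ge(c_0-b)|w|$ on $\mathcal F$, and
\eqref{eq:far} follows for small $b$. Under (T) we use that $|w|$ is large and
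that $\Im(\beta w)\ge c|w|$ with $c$ independent of $R$.
\end{proof}

We will often use the following property of polynomials.
\begin{itemize}
\item[(P)] Let $f=e^{k\kappa w}Q(w)$ with $\kappa$ fixed and $\deg Q=O(k)$, and
let $E$ be path connected with diameter at least one. Then $|f|\le C\|f\|_E$
within distance $k^{-3}$ of $E$. In particular $\|f'\|_E\le Ck^3\|f\|_E$.
\end{itemize}
To see this, take an arc of $E$ from a point $w_*$ to its first exit from the
disc of radius $1/k$ around $w_*$. In this disc the exponential varies by a
bounded factor. By Beurling's estimate, the Green function of the complement of
the arc is at most $C(k|w-w_*|)^{1/2}$. The Bernstein--Walsh inequality now
gives (P).

\begin{prop}\label{prop:norm}
Assume {\rm(S)} or {\rm(T)}. If $p\in\mathcal R_n$, $n\le Tk$, has the profile
$g$, then
\[
 k^{-C}\|g\|_\Sigma\le\|p[L]\delta\|\le k^C\|g\|_\Sigma .
\]
\end{prop}
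\begin{proof}
Let $\|g\|_\Sigma=1$. The derivatives $g'$ and $g''$ belong to $\mathcal P_n$,
and by (P) they are bounded by $k^C$ on $\Sigma$. By \eqref{eq:far} we have
$|K_d(w)|\le e^{-ck|w|}$ on $\mathcal F$. For $d=2$ this follows by integrating
along the ray through $w$. So the terms with $m\neq0$ in \eqref{eq:images} add
up to $O(e^{-ck})$.

Let $w=w_0(x)$ with $x\in\overline\Omega$. Increasing $|x_1|$ produces a path
$v$ in $\Sigma$ from $w$ to infinity, which stays in $\mathcal F$ after a
bounded length. Along it $d(v^2)$ points into the first quadrant. If $y$ is the
arc length in the $v^2$-plane, then $|v^2-w^2|\ge cy$ and $|v|^2\ge c(|w|^2+y)$.
Also, $w^{-1}d/dw$ commutes with the transform in \eqref{eq:abel}. Integrating
along this path we find
\begin{equation}\label{eq:Kbounds}
 |K_2(w)|\le k^C(1+|\log|w||),\quad|K_3(w)|\le k^C|w|^{-1},\quad
 |K_d'(w)|\le k^C|w|^{-2}.
\end{equation}
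Since $|w_0(x)|$ is comparable to $|x|$, the upper bound follows.

For the lower bound we claim that $|K_d(w_0(x))|\ge c$ at some
$x\in\overline\Omega$ with $|x|\ge k^{-C}$. For $d=1$ we take a point where
$|g|$ is maximal. For $d=3$ we take one where $|g'|$ is maximal, noting that
$\|g'\|_\Sigma\ge c$ by integration along the path. These points lie in
$\overline\Omega$ by \eqref{eq:far}, and by (P) they can be moved a distance
$ck^{-3}$ away from the origin. For $d=2$ the last formula in \eqref{eq:abel}
gives
\[
 1\le C\sup_{v\in w_0(\Omega)}|v|^{1/2}|K_2(v)|+O(e^{-ck}),
\]
and by \eqref{eq:Kbounds} points with $|v|<k^{-C}$ cannot account for this
supremum. This proves the claim. As $w_0$ is Lipschitz, the bound on $K_d'$ now
shows that $|K_d(w_0(x))|\ge c/2$ on a subset of $\Omega$ of measure at least
$k^{-C}$.
\end{proof}

In particular the denominator in \eqref{eq:rho} lies between $k^{-C}$ and $k^C$.
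Up to such factors, GMRES minimizes $\|g\|_\Sigma$ under one linear constraint.

\section{Convergence of the continuous problem}\label{sec:cont}
Fix $t>0$. We recall some facts from \cite[Sections I.1, I.4 and III.1]{ST97},
for the admissible weight $e^{-\Im(\beta w)/t}$ on $\Sigma$. There are a
probability measure $\nu$ with compact support in $\Sigma$ and a constant $F_t$
such that the weighted Green function
\[
 V(w)=t\int\log|w-v|\,d\nu(v)+F_t-\Im(\beta w)
\]
is continuous, vanishes on the support of $\nu$, and is nonpositive on $\Sigma$.
There are no exceptional points, because $\Sigma$ is path connected. The
weighted Fekete polynomials, suitably scaled, give
$\Pi_k\in\mathcal P_{\lfloor tk\rfloor}$ with
\begin{equation}\label{eq:fekete}
 \|\Pi_k\|_\Sigma\le e^{o(k)},\qquad
 k^{-1}\log|\Pi_k|\to V\quad\text{in }L^1_{\rm loc}.
\end{equation}
By the maximum principle, $V$ is the largest subharmonic function that is
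nonpositive on $\Sigma$ and at most $t\log|w|-\Im(\beta w)+O(1)$ at infinity.
Hence $V$ is nondecreasing in $t$, and $|g|\le\|g\|_\Sigma e^{kV}$ for
$g\in\mathcal P_n$ with $n\le tk$.

We also use the following properties of subharmonic functions
\cite[Theorems 3.2.12 and 3.2.13]{H94}. A sequence that is locally bounded above
either tends to $-\infty$ locally uniformly or has a subsequence that converges
in $L^1_{\rm loc}$. If $v_k\to v$ in $L^1_{\rm loc}$, then the gradients
converge in $L^1_{\rm loc}$, and $\limsup_k\sup_Ev_k\le\sup_Ev$ for compact $E$.

Put $W=V+\Im w$, so that $W(0)\le0$. The convergence is governed by the height
of the mountain pass of $W$ between the origin and infinity,
\begin{equation}\label{eq:Phi}
 \Phi(t)=\inf\bigl\{a>0:\ \text{the component of $\{W<a\}$ containing $0$ is unbounded}\bigr\}.
\end{equation}
This function is finite and nondecreasing, and it does not depend on $R$.

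\begin{thm}\label{thm:cont}
Assume {\rm(S)} or {\rm(T)}, and let $0<t\le T$ and $n=\lfloor tk\rfloor$. Then,
as $k\to\infty$,
\[
 k^{-C}e^{-k\Phi(t)}\le\rho_n\le e^{-k\Phi(t)+o(k)} .
\]
\end{thm}
\begin{proof}
Let $I(g)=\int_0^\infty g(w)e^{-\ii kw}\,dw$. In \eqref{eq:profile} the integral
of $ge^{\ii kw}$ can be moved to the contour $z([0,\infty))\subset\Sigma$.
Therefore
\begin{equation}\label{eq:p1}
 p(1)=I(g)+O(\|g\|_\Sigma).
\end{equation}

\emph{Lower bound.} Let $g\in\mathcal P_n$ with $\|g\|_\Sigma=1$, and put
$f=ge^{-\ii kw}$, so that $|f|\le e^{kW}$. At infinity
$W=-\Im((\beta-1)w)+t\log|w|+O(1)$, and the gradient of the last two terms tends
to zero. Fix a large circle around the origin. Its points with $W<\Phi(t)+1$
have $\Im((\beta-1)w)>0$. From such a point the ray with direction
$\ii(\bar\beta-1)$ stays outside the circle, and $W$ decreases along it at a
rate of at least $|\beta-1|/2$.

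By \eqref{eq:Phi} there is a path inside the circle, from $0$ to the circle, on
which $W<\Phi(t)+1/k$. By (P) we have $|f|\le Ce^{k\Phi(t)}$ within distance
$k^{-3}$ of this path. A maximal $k^{-3}/4$-separated subset of the path has
$O(k^6)$ points. So that neighborhood contains a polygon of length $O(k^3)$ with
the same end points. Integrating $f$ along the polygon and then along the ray
gives $|I(g)|\le Ck^3e^{k\Phi(t)}$. Now apply \eqref{eq:p1} and
Proposition~\ref{prop:norm}.

\emph{Upper bound.} Since $\rho_n\le1$ we may assume $\Phi(t)>0$. Take
$0<a<a'<\Phi(t)$. The component $O$ of $\{W<a'\}$ that contains $0$ is bounded,
and $O\cap\{W\le a\}$ is compact. Hence there is a cycle $\Gamma$, made of
horizontal and vertical segments, that winds once around $0$ and on which $W>a$.

It is enough to work along a subsequence of any given sequence of wave numbers.
The gradients in \eqref{eq:fekete} converge in $L^1_{\rm loc}$. So, along a
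subsequence, the convergence is locally uniform on almost every horizontal and
vertical line. After a small translation of $\Gamma$, the function
$f_k=\Pi_ke^{-\ii kw}$ therefore satisfies $|f_k|\ge e^{ka}$ on $\Gamma$.

Write $\Pi_k=e^{\ii k\beta w}Q_k$ and define
\[
 F(w)=\frac{e^{\ii k(\beta-1)w}}{2\pi\ii}\oint_\Gamma
 \frac{Q_k(v)-Q_k(w)}{v-w}\,\frac{dv}{f_k(v)},\qquad g=-e^{\ii kw}F' .
\]
Then $g\in\mathcal P_n$ and $I(g)=F(0)$. Off $\Gamma$ we have
\begin{equation}\label{eq:hermite}
 F(w)=\operatorname{ind}_\Gamma(w)-\frac{f_k(w)}{2\pi\ii}\oint_\Gamma\frac{dv}{f_k(v)(v-w)} .
\end{equation}
Hence $I(g)=1+o(1)$. By (P) we have $|g|\ge\|g\|_\Sigma/2$ on a disc of radius
$ck^{-3}$ around some point of $\Sigma$. On that disc $\Pi_k$ and $\Pi_k'$ are
at most $e^{o(k)}$. The disc contains a point at distance at least $k^{-4}$ from
$\Gamma$, and differentiating \eqref{eq:hermite} there gives
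$\|g\|_\Sigma\le e^{-ka+o(k)}$. By \eqref{eq:p1} and
Proposition~\ref{prop:norm} we get $\rho_n\le e^{-ka+o(k)}$. Finally let
$a\to\Phi(t)$.
\end{proof}

The function $\Phi$ can be enclosed between elementary functions. Put
\[
 \Psi(t,a)=\max_{\sigma\ge0}\,(t\sigma-a\sinh\sigma)=
 \begin{cases}0,&t\le a,\\ t\operatorname{arcosh}(t/a)-\sqrt{t^2-a^2},&t>a.\end{cases}
\]
This is the decay exponent of the Bessel function $J_{tk}(ak)$.

\begin{prop}\label{prop:bessel}
We always have $\Phi(t)\le\Psi(t,t_0)$. Under {\rm(S)}, and for $t\le b$,
\[
 \Phi(t)\ge\Psi\bigl(t,(1+\varepsilon)t_0\bigr),\qquad
 \varepsilon=C_1(2t/\ell-\Im\beta)^2 .
\]
\end{prop}
\begin{proof}
For $l>0$ we use the elliptic coordinates
$w=\frac l2(1+\cosh(\sigma+\ii\alpha))$, with $\sigma\ge0$ and
$|\alpha|\le\pi$, and we set
\[
 V_l=t\sigma-\tfrac l2\sinh\sigma\,\Im(\beta e^{\ii\alpha}).
\]
This function vanishes on $[0,l]$, is harmonic elsewhere, and differs from $V$
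by $O(1)$ at infinity. The maximum principle gives $V\le V_\ell$ and
\begin{equation}\label{eq:BW}
 |g|\le\|g\|_{[0,l]}\,e^{kV_l}\qquad(g\in\mathcal P_n,\ n\le tk).
\end{equation}
On $[0,l]$ the two normal derivatives of $V_l$ add up to a positive multiple of
$2t-l\Im\beta\cos\alpha$. So $V_l$ is subharmonic if $2t\ge l\Im\beta$. Next,
\[
 V_l+\Im w=t\sigma-\tfrac l2\sinh\sigma\,\Im\bigl((\beta-1)e^{\ii\alpha}\bigr).
\]
The minimum of this function on an ellipse $\sigma=\text{const}$ is
$t\sigma-\frac l2|1-\beta|\sinh\sigma$, and all these minima lie on one
hyperbola $\alpha=\text{const}$. Its mountain pass therefore has the height
$\Psi(t,l|1-\beta|/2)$. With $l=\ell$ this proves the upper bound.

For the lower bound we take $l=(1+\varepsilon)\ell$. We may assume
$t>(1+\varepsilon)t_0$. Then $V_l$ is subharmonic, and $0<\varepsilon\le1$ if
$b$ is small. It remains to show that $V_l\le0$ at the non-real points $w$ of
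$\Sigma$, for then $V\ge V_l$. In the rest of the proof the constants depend
only on $c_0$.

We have $l\cos\alpha=|w|-|w-l|$. If $|w|\le(1+\varepsilon/2)\ell$, then
$l(1-\cos\alpha)\ge l-|w|\ge\varepsilon\ell/2$. Otherwise \eqref{eq:geom} gives
$|w-l|\le|w|-\ell+2\Im w\le C\Im w$, and so
\[
 l(1-\cos\alpha)\ge\frac{|w-l|^2-(|w|-l)^2}{2|w-l|}
 \ge\frac{l(\Im w)^2}{2|w|\,|w-l|}\ge c\,\frac{|w|-\ell}{|w|}\ge c\varepsilon .
\]
Also $l(1+\cos\alpha)\ge l|w|/(l+|w|)\ge c$. Thus
$c\sqrt\varepsilon\le\alpha\le\pi-c$. For large $C_1$ and small $b$ it follows
that
\[
 \Im(\beta e^{\ii\alpha})\ge\Im\beta+c\sqrt\varepsilon\ge2t/l .
\]
Since $\sigma\le\sinh\sigma$, this gives $V_l(w)\le0$.
\end{proof}

\begin{cor}\label{cor:count}
Assume {\rm(S)}, and put $t_*=\sup\{t:\Phi(t)=0\}$ and
$\Delta=|1-\beta|-\Im\beta$. If $A$ exceeds an absolute constant, then
$N/k\to t_*$. Moreover
\[
 t_0\le t_*\le(1+4C_1\Delta^2)\,t_0 ,
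\]
and $t_*<t_1$ unless $\Re\beta=1$. For $\beta=e^{\ii\theta}$ we have
$t_*=\ell\sin(\theta/2)(1+O(\theta^6))$.
\end{cor}
\begin{proof}
Let $t=(1+\eta)t_0$ with $4C_1\Delta^2<\eta\le1$. Then
$\varepsilon=C_1(\Delta+\eta|1-\beta|)^2<\eta$, so $\Phi(t)>0$ by
Proposition~\ref{prop:bessel}. Together with $\Phi(t_0)=0$ this gives the bounds
on $t_*$. We have $t_1=(1+\Delta/\Im\beta)t_0$ and $4C_1\Delta\Im\beta<1$, while
$\Delta=0$ only if $\Re\beta=1$. This gives the comparison with $t_1$, and in
particular $t_*<b$. The limit of $N/k$ now follows from
Theorem~\ref{thm:cont}. For a rotation,
$\Delta=2\sin(\theta/2)-\sin\theta=O(\theta^3)$.
\end{proof}

So no estimate $\rho_n\le Cr^n$ with $r<1$ holds uniformly in $k$, in spite of
the position of the eigenvalues.

\section{Discrete operator}\label{sec:disc}
\subsection{Comparison with the continuous problem}
For the discrete problem the size of $p$ on the real axis is decisive. Let
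$B(s)=(s-\bar\beta)/(s-\beta)$. For $p\in\mathcal R_n$ the maximum principle and
a direct computation give
\begin{equation}\label{eq:B}
 |p(s)|\le\|p\|_\infty|B(s)|^{n+1}\quad(\Im s\ge0),\qquad
 \log|B(s)|\le\frac{2\Im\beta}{|s-\beta|^2}\,\Im s\quad(s\ne\beta).
\end{equation}
At $s=1$ the coefficient of $\Im s$ equals $\ell/t_1$. Since $p$ is even and
vanishes at infinity, Schwarz's lemma also gives, for $n=O(k)$,
\begin{equation}\label{eq:decay}
 |p(s)|\le C\|p\|_\infty\,k^2/|s|^2\qquad(|s|\ge k).
\end{equation}

\begin{prop}\label{prop:comp}
Assume {\rm(S)} and $kh\le1$. For $p\in\mathcal R_n$ with $n\le bk$,
\[
 \|p[L_h]\delta_h-p[L]\delta\|\le k^Ch^{1/8}\|p\|_\infty .
\]
\end{prop}
\begin{proof}
Let $\|p\|_\infty=1$. Up to a constant factor, $p[L]\delta$ is the integral of
$p(\sqrt\lambda/k)G(\lambda)$ around the pole $k^2\beta^2$, and likewise for the
other operators. Let $\chi$ be a fixed smooth function with support in
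$(-1,1)^d$ that equals one near the origin. It acts on grid functions through
its nodal values. With the free Green functions $G^0$ and $G_h^0$ we write
\[
 G_h-G=E^0+E,\qquad E^0=\chi G_h^0-\chi G^0,\qquad
 E=(G_h-\chi G_h^0)-(G-\chi G^0).
\]
By Proposition~\ref{prop:res}, both terms are bounded in $\mathcal U$ by
\begin{equation}\label{eq:Ebound}
 k^Ch^{1/4}|\lambda|^{d/4-1}(1+|\lambda|)^{1/8},
\end{equation}
and $E^0$ obeys this bound in the conjugate sector too.

For $E^0$ we open the contour to the rays $\arg\lambda=\pm k^{-2}$. There
$|p|\le C\min(1,k^4/|\lambda|)$ by \eqref{eq:B} and \eqref{eq:decay}, so the
contribution is at most $k^Ch^{1/4}$. For $E$ we open it to
$\partial\mathcal U$. The ray $\arg\lambda=k^{-2}$ is treated as before.

On the other ray $\lambda=-y^2$, and \eqref{eq:B} only gives
$|p|\le e^{C_2b\min(y,k)}$. For $y\le1$ the bound \eqref{eq:Ebound} is enough.
For $y\ge1$ we use
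\[
 G-\chi G^0=-(L+y^2)^{-1}[L^0,\chi]G^0
\]
and its discrete counterpart. On the support of $\nabla\chi$ the functions $G^0$
and $G_h^0$ and their gradients have norm at most $Ce^{-c_2\min(y,1/h)}$. For
the functions this follows by shifting one Fourier variable over a small
multiple of $\ii\min(y,1/h)$. For the gradients it then follows from
Caccioppoli's inequality. Hence $\|E\|\le k^Cy^{-2}e^{-c_2\min(y,k)}$. If
$C_2b\le c_2/2$, the geometric mean of this bound and \eqref{eq:Ebound} absorbs
the growth of $p$. With \eqref{eq:decay}, the contribution is at most
$k^Ch^{1/8}$.
\end{proof}

\subsection{The effect of the pitchfork}
By Proposition~\ref{prop:norm} the continuous residual does not involve the
profile at real $w>\ell$. So $p$ may be exponentially large on the real axis
while the residual is small. We now show that the upper branch of the pitchfork
rules this out.

\begin{prop}\label{prop:pitch}
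Let $d\in\{2,3\}$, let $T$ be arbitrary, and suppose that $kh\to0$ and
$\log(1/h)=o(k)$. Then, uniformly in $p\in\mathcal R_n$ with $n\le Tk$,
\[
 \|p\|_\infty\le e^{o(k)}\|p[L_h]\delta_h\| .
\]
\end{prop}
\begin{proof}
\emph{The upper branch.} We start in one dimension, with the matching argument
of \cite{RVZ10,RV12}. Let $\omega/k$ lie in a small complex neighborhood of a
compact interval in $(0,\infty)$. Put $\lambda=4h^{-2}\sin^2(h\omega/2)$, and
define $\xi\approx\gamma h\omega$ by $\sin(\xi/2)=\gamma\sin(h\omega/2)$.
Consider the even grid function
\[
 v(x)=\cos\omega x\quad(0\le x\le1),\qquad
 v(x)=\cos\omega\,\frac{\sin(\xi(R-x)/h)}{\sin(\xi(R-1)/h)}\quad(1\le x\le R).
\]
It is an eigenvector for $\lambda$ if the equation at $x=1$ holds, that is, if
\[
 \cos(h\omega/2)\sin\omega=\cos(\xi/2)\cos\omega\,\cot(\xi(R-1)/h).
\]
The cotangent equals $-\ii+O(e^{-ck})$, and $h\ge e^{-o(k)}$. So the condition
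takes the form
\[
 e^{-2\ii\omega}=\Theta(\omega),\qquad
 \Theta(\omega)=\tfrac1{16}(\gamma^2-1)h^2\omega^2\,(1+o(1)),
\]
with $\Theta$ holomorphic. Here $\log\Theta=o(k)$ and $(\log\Theta)'=O(1/k)$. By
contraction, the equation $\omega=\pi j+\frac\ii2\log\Theta(\omega)$ has a
solution for each integer $j$ with $\pi j/k$ in the interval. The corresponding
eigenpairs satisfy, uniformly in $j$ and $j'$,
\begin{equation}\label{eq:eig}
\begin{gathered}
 \lambda_j=\pi^2j^2(1+o(1)),\qquad
 \lambda_{j'}-\lambda_j=\pi^2(j'^2-j^2)(1+o(1)),\\
 v_j(0)=1,\qquad\|v_j\|\le e^{o(k)} .
\end{gathered}
\end{equation}
In $d$ dimensions $\Lambda_{\mathbf j}=\lambda_{j_1}+\dots+\lambda_{j_d}$ is an
eigenvalue. The matrix $L_h$ is symmetric for the bilinear form whose weights
are products of the numbers $(h_{j-1}+h_j)/2$. Pairing $p[L_h]\delta_h$ with the
product eigenvector gives
\begin{equation}\label{eq:pair}
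 |p(\Lambda_{\mathbf j}^{1/2}/k)|\le e^{o(k)}\|p[L_h]\delta_h\| .
\end{equation}

\emph{A limit potential.} Suppose the proposition fails. Then, along a sequence,
$\|p_k\|_\infty=1$ and $\|p_k[L_h]\delta_h\|\le e^{-ak}$ for some $a>0$. The
function $p_k$ is a polynomial of degree $O(k)$ in $\mu=1/(s^2-\beta^2)$, and
the extended real $s$-axis is mapped onto a compact circular arc $\mathcal A$.
By the Bernstein--Walsh inequality the functions $U_k(\mu)=k^{-1}\log|p_k|$ are
locally bounded above. So we may assume that they converge in $L^1_{\rm loc}$ to
a subharmonic $U$ with $\sup_{\mathcal A}U\ge0$.

Fix a closed cube $\mathcal Q\subset(0,\infty)^d$. For the indices with
$\pi\mathbf j/k\in\mathcal Q$ put
$\mu_{\mathbf j}=1/(\Lambda_{\mathbf j}/k^2-\beta^2)$. The normalized counting
measures $m_k$ of these points converge weakly to a measure $m$, the image of
the uniform distribution on $\mathcal Q$ under $x\mapsto1/(|x|^2-\beta^2)$.
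Varying only $j_1$ in \eqref{eq:eig} shows that a disc of radius $r$ has
$m_k$-measure at most $C(r+1/k)$.

\emph{Few eigenvalues are close to zeros.} Call $\mathbf j$ bad if
$\mu_{\mathbf j}$ is within $k^{-2}$ of a zero of $p_k$. Consider two different
indices that are bad for the same zero and, if $d=3$, have the same third entry.
Their eigenvalues differ by $O(1)$. By \eqref{eq:eig} the difference $(i_1,i_2)$
of the indices satisfies $|i_1|\le C|i_2|$. Fix $K$. If $|i_2|\le K$, then
\eqref{eq:eig} also gives $i_1j_1+i_2j_2=o(k)$, and only $o(k^d)$ indices
satisfy one of these finitely many relations. The remaining bad indices, for a
given zero and a given third entry, have second entries more than $K$ apart.
There are $O(k)$ zeros, so at most $Ck^d/K+o(k^d)$ indices are bad. Since $K$ is
arbitrary, the bad indices form a vanishing fraction.

Let $m_k'$ be $m_k$ without the bad points, so that still $m_k'\to m$. For every
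zero $\zeta$ of $p_k$ and small $r$, the bound on discs gives
\[
 \int_{|\mu-\zeta|<r}\bigl|\log|\mu-\zeta|\bigr|\,dm_k'(\mu)
 \le Cr|\log r|+Ck^{-1}\log k .
\]
Hence the logarithmic potential of $m'_k$ differs from the continuous potential
of $m$ by $o(1)$, uniformly over the zeros in a bounded set. In the Riesz
decomposition of $U_k$ near $\mathcal A$, the measures converge weakly and the
harmonic parts converge uniformly. It follows that
\[
 \int U\,dm=\lim\int U_k\,dm_k'\le-a ,
\]
where the inequality comes from \eqref{eq:pair}. As $\mathcal Q$ is arbitrary,
$U\le-a$ almost everywhere on $\mathcal A$. By Wiener's criterion a subset of
full length is not thin at any point of $\mathcal A$. So $U\le-a$ on all of
$\mathcal A$, which is a contradiction.
\end{proof}

\subsection{Predicting the number of iterations}
We can now compare the two problems on either side of the branch point.

\begin{thm}\label{thm:disc}
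Let $k\to\infty$ and $h=h(k)$.
\begin{itemize}
\item[\rm(i)] Assume {\rm(S)}. There is a constant $C'$ such that, for
$h\le e^{-C'k}$, we have $c\rho_n\le\rho_{n,h}\le C\rho_n$ for all $n\le bk$. In
particular $N_h/k\to t_*$ if $A$ exceeds an absolute constant.
\item[\rm(ii)] Let $d\in\{2,3\}$, $kh\to0$ and $\log(1/h)=o(k)$. Then for every
$\beta$ with $0<\arg\beta<\pi/2$ and every $T$ we have $\rho_{n,h}\ge e^{-o(k)}$
for all $n\le Tk$.
\item[\rm(iii)] Assume {\rm(S)}, let $d\in\{2,3\}$, and let $A$ exceed an
absolute constant. There is $A'$, depending only on $A$, such that for
$h\le k^{-A'}$ and $\log(1/h)=o(k)$,
\[
 \frac{N_h}k\to t_1=\frac{\ell\,|1-\beta|^2}{2\Im\beta}.
\]
For $\beta=e^{\ii\theta}$ this limit is $\ell\tan(\theta/2)$.
\end{itemize}
\end{thm}
\begin{proof}
(i) By \eqref{eq:profile}, \eqref{eq:BW} and Proposition~\ref{prop:norm},
\[
 \|p\|_\infty\le2\int_0^\infty|g|\le e^{Ck}\|p[L]\delta\| .
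\]
For large $C'$ the error in Proposition~\ref{prop:comp} is therefore
$o(\|p[L]\delta\|)$, uniformly in $p$.

(ii) This follows from Proposition~\ref{prop:pitch}, because
$\|p\|_\infty\ge p(1)=1$ and $\|p_0[L_h]\delta_h\|\le k^C$.

(iii) For large $A'$, Proposition~\ref{prop:comp} shows that
$\|p_0[L_h]\delta_h\|$ lies between $k^{-C}$ and $k^C$.

\emph{Lower bound.} Fix $t<t'<t_1$, and let $p$ be the function chosen by GMRES
at step $n=\lfloor tk\rfloor$. Its residual is at most $k^C$, so
$\|p\|_\infty\le e^{o(k)}$ by Proposition~\ref{prop:pitch}. We concentrate $p$
near $s=\pm1$ by setting
\[
 D(s)=\frac{s^2-\bar\beta^2}{s^2-\beta^2},\qquad
 \varphi=\frac12\Bigl(1+\frac D{D(1)}\Bigr),\qquad
 \tilde p=p\,\varphi^{j},\qquad j=\lfloor(t'-t)k\rfloor .
\]
Then $\tilde p\in\mathcal R_{n+j}$ and $\tilde p(1)=1$. On the extended real
axis $|\varphi|<1$, except at $\pm1$. The set $|D|=1+1/k$ is a circle in the
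$\lambda$-plane. It lies in $\mathcal U$, and $ck\le|\lambda|\le Ck^3$ on it.
Cauchy's integral over this circle gives
\begin{equation}\label{eq:filter}
 \|\varphi^j[L_h]\|\le k^C .
\end{equation}

Since $t'<t_1$ and $|1+\beta|>|1-\beta|$, there is a small $\eta>0$ such that
$2t'\Im\beta/|s-\beta|^2\le\ell-\eta$ for $|s\mp1|\le2\eta$. Let $\tilde g$ be
the profile of $\tilde p$, and let $w\ge\ell$. In \eqref{eq:profile} we replace
each interval $|s\mp1|\le\eta$ by the other three sides of a rectangle of small
fixed height $\varepsilon$ above it. On the top sides the integrand is at most
$e^{-k\varepsilon\eta+o(k)}$, by \eqref{eq:B}. On the vertical sides
$|\varphi|^j|B|^{n+1}\le e^{-ck}$ if $\varepsilon$ is small enough. On the rest
of the real axis $|\varphi|^j\le e^{-ck}$, and \eqref{eq:decay} controls the
tails. Thus $|\tilde g(w)|\le e^{-ck}$ for $w\ge\ell$.

Beyond a fixed large $w$, \eqref{eq:BW} gives
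$|\tilde g(w)|\le e^{-ckw}\|\tilde g\|_{[0,\ell]}$. Altogether
\[
 1\le\|\tilde p\|_\infty\le2\int_0^\infty|\tilde g|
 \le C\|\tilde g\|_{[0,\ell]}+o(1),
\]
so that $\|\tilde p\|_\infty\le C\|\tilde g\|_\Sigma$.
Propositions~\ref{prop:norm} and~\ref{prop:comp} now give
\[
 \|\tilde p[L_h]\delta_h\|\ge(k^{-C}-k^Ch^{1/8})\|\tilde p\|_\infty\ge\tfrac12k^{-C}.
\]
By \eqref{eq:filter} we conclude that $\rho_{n,h}\ge k^{-C}$.

\emph{Upper bound.} Fix $t_1<t'<t\le b$. Put $j'=\lfloor t'k\rfloor$,
$j=\lfloor tk\rfloor-j'-1$ and $\tilde B=B/B(1)$, and define
\[
 \psi(s)=\Bigl(\frac{1-\beta}{s-\beta}\Bigr)^2\til B(s)^{j'}
 \Bigl(\frac{1+\tilde B(s)}2\Bigr)^{j},\qquad p(s)=\psi(s)+\psi(-s).
\]
Then $p\in\mathcal R_{\lfloor tk\rfloor}$, $\|p\|_\infty\le C$ and
$p(1)=1+O(e^{-ck})$. Since $\psi(-s)$ is holomorphic in the upper half plane,
the profile is $g(w)=\frac k{2\pi}\int\psi(s)e^{\ii ksw}ds$. In particular
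$|g|\le Ck$ on $[0,\infty)$.

For $0\le w\le\ell$ we lower the contour along a rectangle of depth
$\varepsilon$ under the interval $|s-1|\le\eta$. As $t'>t_1$, we can choose
$\eta$ so small that \eqref{eq:B} gives
$|B|^{j'}\le Ce^{-k\varepsilon(\ell+\eta)}$ on the bottom side. On the rest of
the contour $|1+\tilde B|/2\le1-c$, uniformly for small $\varepsilon$. Hence
$\|g\|_{[0,\ell]}\le e^{-ck}$. By \eqref{eq:BW}, $g$ is exponentially small on a
fixed neighborhood of $[0,\ell]$.

The points of $\Sigma$ outside this neighborhood have $\Re w\ge1/2$ and
$\Im w\ge c$, by \eqref{eq:geom}. For such a point we apply \eqref{eq:BW} with
$l=2\Re w$. Then $\alpha=\pi/2$ and
\[
 V_l(w)\le(t/\Re w-\Re\beta)\Im w\le-\tfrac12\Im w .
\]
So $\|g\|_\Sigma\le e^{-ck}$. Propositions~\ref{prop:norm} and~\ref{prop:comp}
give $\rho_{\lfloor tk\rfloor,h}\le k^C(e^{-ck}+h^{1/8})$, which is below
$k^{-A}$ for large $A'$.
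\end{proof}

\begin{cor}\label{cor:ratio}
Under the assumptions of Theorem~\ref{thm:disc}{\rm(iii)},
\[
 \lim_{k\to\infty}\frac{N_h}N=\frac{t_1}{t_*}
 =\frac{|1-\beta|}{\Im\beta}\,\bigl(1+O(\Delta^2)\bigr).
\]
This limit exceeds one unless $\Re\beta=1$. It is unbounded over the $\beta$
that satisfy {\rm(S)}.
\end{cor}
\begin{proof}
Combine the theorem with Corollary~\ref{cor:count}. For the last statement take
$\beta=1+\eta+\ii\eta^{3/2}$ with $\eta\to0$.
\end{proof}

\section{Discussion and Conclusions}
We have determined the leading constant in the GMRES iteration count for a model
problem with an absorbing layer and a small fixed stretching. For the continuous
problem the count is linear in $k$, even though the eigenvalues stay on a fixed
arc away from the origin. It depends essentially only on $|1-\beta|$, and it is
about half the difference between the complex phases $k\ell$ and $k\beta\ell$.

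The discrete constant $t_1$ is the one that a ray argument suggests. By
\eqref{eq:B}, a residual function of moderate size on the real axis advances the
wave by at most $\ell/(t_1k)$ per step. The continuous iteration can be faster
because it may use functions that are exponentially large on the real axis, as
the layer is perfectly matched at all frequencies. The discrete layer has a
reflection coefficient of order $(kh)^2$. This reflection creates the upper
branch of the pitchfork, and in two or three dimensions that branch carries too
many eigenvalues for $O(k)$ steps to remove. When $\Re\beta\neq1$, the iteration
count of the continuous operator is therefore not reached on the grids of
Theorem~\ref{thm:disc}(iii), however high the power of $1/k$.

For a small rotation the two thresholds differ only by the factor
$1/\cos(\theta/2)$, up to $O(\theta^6)$. The main effect of the pitchfork then
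comes after the threshold. At step $tk$, with $t_*<t\le b$, the average
reduction factor $\rho_n^{1/n}$ of the continuous problem tends to
$e^{-\Phi(t)/t}<1$. On the grids of Theorem~\ref{thm:disc}(ii) it tends to one.

The analysis has several limits. The constants $b$, $A$ and $A'$ have not been
made explicit, and we make no claim about the count for a tolerance that is
independent of $k$. The exact discrete count is proved only for very fine grids,
and not for a fixed number of points per wavelength. We have not treated
variable wave numbers, the replacement of $M^{-1}$ by a multigrid cycle, or the
preconditioner of \cite{RV12} that leaves the layer unstretched. It also remains
to describe the passage from $t_1$ to $t_*$ when $\log(1/h)/k$ tends to a
positive constant.

\begin{thebibliography}{99}
\bibitem{BK01} B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of
conjugate gradients. \emph{SIAM J. Numer. Anal.} 39 (2001), 300--329.

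\bibitem{B94} J.-P. B\'erenger. A perfectly matched layer for the absorption of
electromagnetic waves. \emph{J. Comput. Phys.} 114 (1994), 185--200.

\bibitem{C78} P. G. Ciarlet. \emph{The Finite Element Method for Elliptic
Problems}. North-Holland, 1978.

\bibitem{CG17} P.-H. Cocquet and M. J. Gander. How large a shift is needed in
the shifted Helmholtz preconditioner for its effective inversion by multigrid?
\emph{SIAM J. Sci. Comput.} 39 (2017), A438--A478.

\bibitem{EVO04} Y. A. Erlangga, C. Vuik and C. W. Oosterlee. On a class of
preconditioners for solving the Helmholtz equation. \emph{Appl. Numer. Math.} 50
(2004), 409--425.

\bibitem{GGS15} M. J. Gander, I. G. Graham and E. A. Spence. Applying GMRES to
the Helmholtz equation with shifted Laplacian preconditioning: what is the
largest shift for which wavenumber-independent convergence is guaranteed?
\emph{Numer. Math.} 131 (2015), 567--614.

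\bibitem{GSN21} L. Garc\'ia Ramos, O. S\`ete and R. Nabben. Preconditioning the
Helmholtz equation with the shifted Laplacian and Faber polynomials.
\emph{Electron. Trans. Numer. Anal.} 54 (2021), 534--557.

\bibitem{GEV07} M. B. van Gijzen, Y. A. Erlangga and C. Vuik. Spectral analysis
of the discrete Helmholtz operator preconditioned with a shifted Laplacian.
\emph{SIAM J. Sci. Comput.} 29 (2007), 1942--1958.

\bibitem{GPS96} A. Greenbaum, V. Pt\'ak and Z. Strako\v{s}. Any nonincreasing
convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.} 17
(1996), 465--469.

\bibitem{H15} A. Hannukainen. Convergence analysis of GMRES for the Helmholtz
equation via pseudospectrum. arXiv:1505.08072.

\bibitem{H94} L. H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.

\bibitem{MGSS21} P. Marchand, J. Galkowski, A. Spence and E. A. Spence. Applying
GMRES to the Helmholtz equation with strong trapping: how does the number of
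iterations depend on the frequency? arXiv:2102.05367.

\bibitem{PV97} I. E. Pritsker and R. S. Varga. The Szeg\H{o} curve, zero
distribution and weighted approximation. \emph{Trans. Amer. Math. Soc.} 349
(1997), 4085--4105.

\bibitem{RV12} B. Reps and W. Vanroose. Analyzing the wave number dependency of
the convergence rate of a multigrid preconditioned Krylov method for the
Helmholtz equation with an absorbing layer. arXiv:1105.3047.

\bibitem{RVZ10} B. Reps, W. Vanroose and H. bin Zubair. On the indefinite
Helmholtz equation: complex stretched absorbing boundary layers, iterative
analysis, and preconditioning. \emph{J. Comput. Phys.} 229 (2010), 8384--8405.

\bibitem{ST97} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with
External Fields}. Springer, 1997.

\bibitem{S79} B. Simon. The definition of molecular resonance curves by the
method of exterior complex scaling. \emph{Phys. Lett. A} 71 (1979), 211--214.
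\end{thebibliography}

\end{document}
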